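# One Random Threshold: A Short Proof of the Regret Bound for Combinatorial UCBV

Claude

*Autonomous unpublished manuscript*

**Abstract**

A system that can listen to only a few users of a social network at a time has to learn which ones are worth following. Gisselbrecht et al. (2015) designed the Combinatorial UCBV policy for this purpose and stated a logarithmic, variance-dependent bound on its regret. We give a short proof of this bound that invokes no concentration inequality. Its only probabilistic estimate is the expectation of one explicit series, and the rest is deterministic counting. The proof covers the unmodified policy and yields a smaller coefficient for the logarithm.

## 1 Introduction

Streaming services limit the number of accounts that a client may follow, and the value of what an account publishes varies widely from one period to the next. The *WhichStreams* method of (Gisselbrecht et al. 2015) handles both difficulties with a bandit policy, Combinatorial UCBV (*CUCBV*), whose exploration depends on the observed variance of each source. Their main theoretical result, Proposition 2, bounds the regret of this policy.

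Their argument follows the analysis of *UCBV* in (Audibert, Munos, and Szepesvári 2007), which has several layers. Bernstein-type inequalities are applied to the rewards and to their squared deviations. They are merged into an empirical Bernstein inequality, which is made uniform in the sample size by peeling. Failure probabilities are then summed over time. We show that this whole chain can be replaced by one elementary statement.

This note makes three contributions:

- We construct an integrable random threshold beyond which no score falls noticeably below its mean. The same statement, read at time 1, bounds the empirical means and variances from above.
- We derive a single counting inequality, which controls both the non-optimal actions and the competition among optimal ones.
- We obtain the regret bound with $4\sigma_i^2/\delta_i^2+13/\delta_i$ in place of $C+8\sigma_i^2/\delta_i^2+16/\delta_i$.

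Section 2 recalls the selection problem, and Section 3 states and proves the bound. Section 4 compares the proof with earlier ones and credits the ideas it borrows.

## 2 Dynamic Source Selection

Let $\mathcal K$ be a known set of $K$ sources, or *actions*, and let $1\le k<K$. At each time step $t=1,2,\dots$, the agent:

1. Picks a set $\mathcal K_t$ of $k$ actions on the basis of the past;
2. Receives a reward $g(\omega_{i,t})\in[0,1]$ for the content $\omega_{i,t}$ of each $i\in\mathcal K_t$;
3. Updates its statistics for these actions.

The rewards of action $i$ have a fixed law with mean $\mu_i$ and variance $\sigma_i^2$. The rewards of a step are independent of the past and of the choice of $\mathcal K_t$, but they may depend on one another. As usual in this model, the successive rewards $g_{i,1},g_{i,2},\dots$ collected from $i$ form an i.i.d. sequence, which we extend with fresh draws if $i$ is selected only finitely often.

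## 3 Multi-armed bandit analysis

We first recall the policy and state its guarantee. We then build the threshold and use it to prove the guarantee.

### 3.1 Background: Combinatorial UCBV

**Notations** Let $\mathcal K^*$ consist of the $k$ actions with the largest means. Write $\overline\mu^*$ for the average of these means and $\underline\mu^*$ for the smallest of them, and set

$$\Delta_i=\overline\mu^*-\mu_i,\qquad \delta_i=\underline\mu^*-\mu_i .$$

The bound to be proved divides by $\delta_i$, so it presupposes $\delta_i>0$ for $i\notin\mathcal K^*$. We denote by $\gamma\in(0,1]$ the smallest positive difference between two means, and by $\tau_i(t)$ the number of selections of $i$ in steps $1,\dots,t$. The regret is

$$R_n=\sum_{t=1}^n\Big(\sum_{j\in\mathcal K^*}g(\omega_{j,t})-\sum_{i\in\mathcal K_t}g(\omega_{i,t})\Big).$$

**The policy** For a sequence $X_1,X_2,\dots$ in $[0,1]$ and integers $s,t\ge1$, put

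$$\widehat\mu_s=\frac1s\sum_{r=1}^sX_r,\qquad \widehat\sigma_s^2=\frac1s\sum_{r=1}^s(X_r-\widehat\mu_s)^2,$$

$$U(s,t)=\widehat\mu_s+\sqrt{\frac{2\widehat\sigma_s^2\ln t}{s}}+\frac{3\ln t}{s}.\tag{1}$$

A subscript $i$ indicates that the sequence is $(g_{i,r})_r$. At step $t$, *CUCBV* gives action $i$ the score $v_{i,t}=U_i(\tau_i(t-1),t)$, or $+\infty$ if $i$ has never been selected. It selects the $k$ actions with the highest scores, breaking ties arbitrarily.

### 3.2 The Regret Bound

**Proposition 1.** *For any policy,*

$$\mathbb E[R_n]=\mathbb E\Big[\sum_{t=1}^n\sum_{i\in\mathcal K_t}\Delta_i\Big].\tag{2}$$

*Proof.* Given $\mathcal K_t$, the expected regret of step $t$ is $k\overline\mu^*-\sum_{i\in\mathcal K_t}\mu_i=\sum_{i\in\mathcal K_t}\Delta_i$. □

**Proposition 2.** *There is a finite constant $D$ such that, for every $n\ge1$, CUCBV satisfies*

$$\boxed{\ \mathbb E[R_n]\le\ln(n)\sum_{i\notin\mathcal K^*}\Big(\frac{4\sigma_i^2}{\delta_i^2}+\frac{13}{\delta_i}\Big)\Delta_i+D\ }\tag{3}$$

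*In particular, the bound of (Gisselbrecht et al. 2015),*

$$\mathbb E[R_n]\le\ln(n)\sum_{i\notin\mathcal K^*}\Big(C+8\Big(\frac{\sigma_i^2}{\delta_i^2}+\frac2{\delta_i}\Big)\Big)\Delta_i+D,$$

*holds with $C=0$.*

The original statement leaves $C$ and $D$ unspecified. As is customary for gap-dependent bounds, "constant" means independent of $n$. Our $D$ can be taken to depend only on $k$, $K$ and $\gamma$.

### 3.3 A Random Threshold

**Proposition 3.** *Let $X_1,X_2,\dots$ be i.i.d. in $[0,1]$ with mean $\mu$, and let $0<\varepsilon\le1$. There is a random variable $W\ge0$ with $\mathbb E[W]\le54\,\varepsilon^{-6}$ such that, for all integers $s,t\ge1$,*

$$st>W\quad\Longrightarrow\quad U(s,t)>\mu-\varepsilon .$$

*Proof.* Put $q=e^{-\varepsilon^2/2}$ and

$$M_s=\max_{0\le\lambda\le1}\ \prod_{r=1}^s\big(1+\lambda(\mu-X_r)\big),\qquad W=\sum_{s\ge1}s\,q^sM_s .$$

*The expectation.* The variables $Z_r=1+\mu-X_r$ are independent and nonnegative, with mean 1. Since binomial probabilities are at most 1,

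$$\prod_{r=1}^s(1-\lambda+\lambda Z_r)=\sum_{I}\lambda^{|I|}(1-\lambda)^{s-|I|}\prod_{r\in I}Z_r\le\sum_{I}\binom{s}{|I|}^{-1}\prod_{r\in I}Z_r ,$$

where $I$ ranges over the subsets of $\{1,\dots,s\}$. The right side does not involve $\lambda$ and has mean $s+1$, so $\mathbb E[M_s]\le s+1$. As $1-q\ge\varepsilon^2/3$,

$$\mathbb E[W]\le\sum_{s\ge1}s(s+1)q^s=\frac{2q}{(1-q)^3}\le54\,\varepsilon^{-6}.$$

*The implication.* Suppose that $U(s,t)\le\mu-\varepsilon$. With $d=\mu-\widehat\mu_s$, $V=\widehat\sigma_s^2$ and $x=(\ln t)/s$, this reads $d\ge\sqrt{2Vx}+3x+\varepsilon$. Multiplying by $d$, which is at least each of the three terms, gives

$$d^2\ge2x(V+d)+\varepsilon^2.\tag{4}$$

Set

$$\lambda=\frac{d}{V+d},\qquad c=1-\lambda(1-d)=\frac{V+d^2}{V+d},\qquad y_r=\lambda(\mu-X_r).$$

Both $\lambda$ and $c$ lie in $(0,1]$, and $1+y_r\ge c$ because $\mu-X_r\ge d-1$. Therefore

$$y_r-\ln(1+y_r)=y_r^2\int_0^1\frac{u}{1+uy_r}\,\mathrm du\le\frac{y_r^2}{2c}.$$

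Over $r\le s$, the average of $y_r$ is $\lambda d$ and that of $y_r^2$ is $\lambda^2(V+d^2)$. Hence

$$\frac{\ln M_s}{s}\ \ge\ \lambda d-\frac{\lambda^2(V+d^2)}{2c}\ =\ \frac{d^2}{2(V+d)}\ \ge\ x+\frac{\varepsilon^2}{2}.$$

The last inequality uses (4) and $V+d\le\widehat\mu_s+d=\mu\le1$. We have shown that $t\le q^sM_s$, and so $st\le W$. □

### 3.4 Counting the Selections

*Proof of Proposition 2.* Take $\varepsilon=\gamma/8$. For each action $i$, apply Proposition 3 to the three $[0,1]$-valued sequences

$$(g_{i,r})_r,\qquad(1-g_{i,r})_r,\qquad\big(1-(g_{i,r}-\mu_i)^2\big)_r .$$

From now on, $W$ denotes the sum of the $3K$ thresholds obtained, which is integrable. The first sequence gives

$$v_{i,t}>\mu_i-\varepsilon\qquad\text{for all }t>W.\tag{5}$$

For the other two we take $t=1$, where (1) is just the sample mean. This gives

$$\widehat\mu_{i,s}<\mu_i+\varepsilon,\qquad\widehat\sigma_{i,s}^2\le\frac1s\sum_{r=1}^s(g_{i,r}-\mu_i)^2<\sigma_i^2+\varepsilon\qquad\text{for all }s>W.\tag{6}$$

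Three deterministic steps remain.

**1) Overtaking.** Say that $i$ *overtakes* $j$ at step $t$ if $i\in\mathcal K_t$, $j\notin\mathcal K_t$ and $h=\mu_j-\mu_i>0$. We claim that in this case

$$\tau_i(t)\le a_i(h)\ln t+W+1,\qquad\text{where }a_i(h)=\frac{4\sigma_i^2}{h^2}+\frac{13}{h}.\tag{7}$$

Let $s=\tau_i(t-1)=\tau_i(t)-1$. The claim is clear if $s\le W$. Otherwise $t>s>W$, so (5) and (6) apply. With $x=(\ln t)/s$, the inequality $\sqrt{2Vx}\le h/2+Vx/h$ yields

$$\mu_j-\varepsilon<v_{j,t}\le v_{i,t}\le\mu_i+\varepsilon+\frac h2+\Big(\frac{\sigma_i^2+\varepsilon}{h}+3\Big)x .$$

Since $\varepsilon\le h/8$, we get $h/4<(\sigma_i^2/h+25/8)\,x$. Thus $s\le a_i(h)\ln t$, which proves (7).

**2) Non-optimal actions.** Whenever $i\notin\mathcal K^*$ is selected, some optimal action is left out, and $i$ overtakes it with $h\ge\delta_i$. Applying (7) at the last selection of $i$ up to step $n$, if there is one, gives

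$$\tau_i(n)\le a_i(\delta_i)\ln n+W+1\qquad\text{for all }n\ge1.\tag{8}$$

**3) Optimal actions.** Suppose that $i\in\mathcal K^*$ overtakes some action at step $t$. Every selected set contains either $i$ or a non-optimal action. Also, $a_l(h)\le14/\gamma^2$ for every action $l$ and every $h\ge\gamma$, because $\sigma_l^2\le1/4$. With $A=14K/\gamma^2$, inequalities (7) and (8) therefore give

$$t\le\tau_i(t)+\sum_{l\notin\mathcal K^*}\tau_l(t)\le A\ln t+K(W+1).$$

As $A\ln t\le A\sqrt t\le(A^2+t)/2$, this forces

$$t\le T:=A^2+2K(W+1).$$

So for $t>T$, each selected optimal action has a mean at least as large as each omitted one. The selected optimal actions, if there are any, then have average mean at least $\overline\mu^*$, and

$$\sum_{i\in\mathcal K_t\cap\mathcal K^*}\Delta_i\le0\qquad\text{for all }t>T.\tag{9}$$

For $t\le T$, the same sum is at most $k$.

Combining this with (8), and using $0<\Delta_i\le1$ for $i\notin\mathcal K^*$, we obtain for every $n\ge1$

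$$\sum_{t=1}^n\sum_{i\in\mathcal K_t}\Delta_i\le\ln(n)\sum_{i\notin\mathcal K^*}a_i(\delta_i)\Delta_i+K(W+1)+kT.\tag{10}$$

Taking expectations and using (2) proves (3), with $D=\mathbb E[K(W+1)+kT]=O(kK^2\gamma^{-6})$. □

## 4 Related Work

### 4.1 Variance-Aware Bandits

The closest work is the proof in (Gisselbrecht et al. 2015). We compare with its published outline, not having consulted the online supplement. The outline treats non-optimal actions with Bernstein's inequality, following (Audibert, Munos, and Szepesvári 2007). It removes the contribution of the optimal actions using $\sum_{i\in\mathcal K^*}\Delta_i=0$ and $\tau_i(n)\le n$. These two facts alone do not determine the sign of that contribution: for two optimal actions with $\mu_1>\mu_2$, it equals $\Delta_2(\tau_2(n)-\tau_1(n))$. Step 3 supplies the required argument by reusing (7).

The standard logarithmic bound for *UCBV* (Audibert, Munos, and Szepesvári 2007; 2009) has $\zeta\ln t$ in the score, with $\zeta>1$, which makes the peeling bounds summable over time. Recent work such as (Izri, Groz, and Maniu 2026) still builds on that analysis, with $\zeta\ge1.2$. *CUCBV* uses the boundary value $\zeta=1$. This needs no special treatment in our proof, which never sums probabilities over time.

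Comparing the score of a good action with a level slightly below its mean is a known device, used for instance in (Cappé et al. 2013). An integrable random time after which the score stays above that level appears in the analysis of *KL-UCB* in (Lattimore and Szepesvári 2020, Chapter 10). We borrow both ideas.

### 4.2 Concentration by Betting

The product that defines $M_s$ is the wealth of a gambler who always bets the same fraction $\lambda$. It also occurs in the dual formula for the minimal divergence in (Honda and Takemura 2010). The expansion giving $\mathbb E[M_s]\le s+1$ is the universal portfolio argument of (Cover and Ordentlich 1996). Sharper results on the symmetric polynomials in this expansion are given in (Ming et al. 2026).

The nearest antecedent of Proposition 3 is (Orabona and Jun 2024), where empirical Bernstein inequalities are derived from universal portfolios. Quadratic lower bounds on the logarithm are standard in that literature, see also (Waudby-Smith and Ramdas 2024). Related mixtures are applied to bandit regret in (Agrawal, Juneja, and Koolen 2021). Our part is to match the wealth directly to the score (1), to let one threshold on the product $st$ supply all three estimates in (5) and (6), and to reduce the regret analysis to (7).

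## 5 Conclusion

We have proved the regret bound of *CUCBV* from one integrable threshold and one counting inequality, without Bernstein's inequality, maximal inequalities or peeling. The argument also gives the pathwise bound (10) for all horizons at once. We did not optimize the additive constant, and reducing its dependence on $\gamma$ without lengthening the proof is a natural next step. Another is to treat a pool of sources that grows during the capture, which lies outside the original proposition.
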